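# Certifying Robustness in Any Norm with Vector Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified defenses are usually designed for one threat model at a time. We determine how much robustness efficient methods can certify for an arbitrary pair of norms on $\mathbb R^d$. Suppose a task has a small classifier that withstands perturbations in a symmetric convex body $B$, and we want certificates against a multiple of another body $A$. The multiple that can be guaranteed is essentially $1/\beta(A,B)$, where $\beta$ is the vector balancing constant of discrepancy theory. Gaussian smoothing with a suitable covariance attains it up to logarithms, and no other noise does much better. No polynomial-size certifier improves on it by a power of $d$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, even if it may replace the classifier and depend on the data distribution. Under subexponential hardness of satisfiability, the bounds match up to polylogarithmic factors. Assuming one-way functions, we also show that in every norm, Lipschitz certificates can lose nearly the whole factor $\beta$ on tasks where another certificate loses only a constant.

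## 1 Introduction

Let $(X,Y)\sim P$ be a labeled example in $\mathbb R^d\times\{0,1\}$, and let $B\subset\mathbb R^d$ be a set of perturbations. The robust accuracy of a classifier $f$ is
$$P\big(f(X+u)=Y\ \text{ for all }u\in B\big).$$
Attacks give only upper bounds on this quantity. A lower bound needs a certificate, and certificates typically cover much less than the robustness that models appear to have. The relevant perturbations also vary. They may be sparse, smooth or of low rank, or they may move mass between pixels.

This leads to a general question. Let $A$ and $B$ be origin-symmetric convex bodies, with norms $\|\cdot\|_A$ and $\|\cdot\|_B$.

> If a task has an efficient classifier that is robust to $B$, for which $\rho$ must it have a classifier that is efficiently *certifiable* against $\rho A$?

When $A=B$, the factor $1/\rho$ is the price of asking for a proof. Yang et al. [26] asked for a theory covering general norms in the special case of randomized smoothing, and developed one for sufficiently symmetric norms.

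We answer the question for all pairs of norms and all certification methods. The answer is given by the *vector balancing constant*
$$\beta=\beta(A,B):=\sup_{N\ge1}\ \sup_{u_1,\dots,u_N\in A}\ \min_{\sigma\in\{\pm1\}^N}\Big\|\sum_{i=1}^N\sigma_iu_i\Big\|_B .\tag{1}$$
A radius of order $1/(\beta\log^{5/2}d)$ can always be certified (Theorem 2). On some tasks, the radius $\mathrm{polylog}(d)/\beta$ cannot be certified with accuracy noticeably above $1/2$, assuming satisfiability needs circuits of size $2^{n^{\Omega(1)}}$ (Theorem 4 and Corollary 1). For smoothing with arbitrary noise, the corresponding limit holds unconditionally (Theorem 3). Evaluating $\beta$ then settles concrete cases. For example, the price is about $d^{3/4}$ in the nuclear norm and about $d$ in the earthmover norm (Section 4).

The argument rests on a geometric alternative. If vectors of $A$ can be balanced, some Gaussian distribution fits inside $B$ and masks shifts in $\rho A$. If they cannot, we find a linear image of a Boolean cube whose edges are short in $\|\cdot\|_A$ and whose vertices can be approximately decoded after any perturbation in $B$. On this cube we build a robust task that no small circuit can distinguish from a task whose two classes nearly touch.

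**Certified defenses and their limits.** Randomized smoothing is due to Lecuyer et al. [17], with a tight Gaussian analysis by Cohen et al. [6]. Blum et al. [3] and Kumar et al. [16] prove barriers for smoothing in $\ell_p$ with $p>2$. Closest to our geometric results, Yang et al. [26] identify optimal level sets of the noise for symmetric norms, and use cotype to limit schemes based on label probabilities. Salman et al. [23] give a barrier for layerwise convex relaxations. Each of these barriers concerns one family of methods.

**Computational barriers.** Verifying a given ReLU network is NP-hard [15]. Goldwasser et al. [10] obstruct certification by constructing backdoored models that are indistinguishable from clean ones. We also argue by indistinguishability, but apply it to the data, so that changing the model does not help. Bubeck et al. [4] and Degwekar et al. [8] construct tasks whose robust classifiers are hard to learn or to evaluate, and we borrow the use of error-correcting codes from the latter. In our tasks a perfectly robust classifier is known and efficient.

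**Discrepancy and privacy.** Our positive result uses the factorization theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [7]. Our decoder follows the reconstruction attack of Dinur and Nissim [9]. Muthukrishnan and Nikolov [19] connected such attacks to robust forms of discrepancy, and Nikolov et al. [21] showed that correlated Gaussian noise is nearly optimal for private linear queries with Euclidean error. Lemma 1 and Theorem 3 carry this reasoning over to general norms and to smoothing.

## 2 Proposed approach

We first say what a certificate is, then give the two geometric descriptions of $\beta$ that drive our bounds. Throughout, $d\ge2$, and $\lesssim$ hides numerical constants.

**Certifiers and their size.** A *certifier* is a possibly randomized map $h:\mathbb R^d\to\{0,1,\perp\}$. It is *$\alpha$-sound at radius $\rho$* if there is a classifier $g$ such that, for every $x$ and $y\in\{0,1\}$,
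$$g\not\equiv y\ \text{ on }x+\rho A\quad\Longrightarrow\quad \mathbb P(h(x)=y)\le\alpha .\tag{2}$$
Its *certified accuracy* is $\mathbb P(h(X)=Y)$. This covers complete verifiers, convex relaxations, Lipschitz bounds and Monte Carlo smoothing. Our negative results put no restriction on $g$, and in our positive results $g$ is efficient.

Let $\lfloor x\rfloor_b$ round each coordinate of $x$ down to a multiple of $2^{-b}$ and clip it to $[-2^b,2^b]$. We call the result a *$b$-bit* vector. A function on $\mathbb R^d$ has *size $S$* if, for some $b$, a Boolean circuit with at most $S$ gates, counting inputs, computes it from $\lfloor x\rfloor_b$. Two random variables are *$(S,\epsilon)$-indistinguishable* if every test of size $S$ accepts them with probabilities differing by at most $\epsilon$. Fixing the coins extends this to randomized tests.

For computational statements we need the norms themselves to be tractable.

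**Assumption 1.** For a constant $\kappa$, both $\|x\|_A$ and $\|x\|_B$ lie between $d^{-\kappa}\|x\|_2$ and $d^{\kappa}\|x\|_2$. Both can be evaluated within $2^{-b}$ on $b$-bit vectors by circuits of size $(d+b)^\kappa$.

The notations $\mathrm{poly}(\cdot)$ and $O(\cdot)$ may depend on $\kappa$. Under Assumption 1, $\beta$ and $1/\beta$ are at most $\mathrm{poly}(d)$.

**Vector balancing and duality.** For $G\sim\mathsf N(0,I_d)$, define
$$\lambda:=\inf\Big\{\big(\mathbb E\|MG\|_B^2\big)^{1/2}\ :\ M\text{ invertible},\ \max_{u\in A}\|M^{-1}u\|_2\le1\Big\}.$$
The first inequality below follows from Banaszczyk's theorem [2], and the second is due to Dadush et al. [7].

**Proposition 1.** For all origin-symmetric convex bodies $A,B\subset\mathbb R^d$, we have $\beta\lesssim\lambda\lesssim\beta\log^{5/2}d$.

Definition (1) supplies vectors whose signed sums are all long. Decoding needs more: every combination with many large coefficients must be long. The next lemma provides this at a polylogarithmic cost.

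**Lemma 1.** Let $R=\beta/(34\log^2(4d))$. There are $1\le k\le d$ and a matrix $U\in\mathbb R^{d\times k}$ with columns in $A$ such that
$$\|Ua\|_B\ge\frac Rk\|a\|_2^2\qquad\text{for all }a\in[-1,1]^k.\tag{3}$$
Under Assumption 1, the columns can be taken to be $O(\log d)$-bit vectors.

We prove the lemma in Section A.1.

### 2.1 Certifying with Gaussian noise

Smoothing with the covariance from Proposition 1 turns robustness into a certificate, one point at a time. Fixing the noise samples in advance makes the certificate deterministic.

**Theorem 2.** Let Assumption 1 hold and let $f$ have size $S$. There are a classifier $g$ and a deterministic certifier $h$, both of size $\mathrm{poly}(S,d)$, that satisfy (2) with $\alpha=0$ and
$$\rho=\frac1{80\lambda}\gtrsim\frac1{\beta\log^{5/2}d},$$
and such that $h(x)=y$ whenever $f\equiv y$ on $x+B$.

The proof is in Section A.2. On every task, the certified accuracy of $h$ is therefore at least the robust accuracy of $f$.

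### 2.2 No other noise does much better

One might hope to gain by using noise that is not Gaussian, or that varies with the input. Lemma 1 limits the gain without any computational assumption.

**Theorem 3.** Let $0<\delta<1/8$, and let $(\nu_x)_{x\in\mathbb R^d}$ be probability measures with $\nu_x(x+B)\ge1-\delta$ for all $x$. There are points $x,x'$ and a Borel set $E$ such that
$$\|x-x'\|_A\lesssim\frac{\log^2d\,\log(1/\delta)}{\beta},\qquad \nu_x(E)\ge1-4\delta,\qquad\nu_{x'}(E)\le4\delta .$$

Section A.3 contains the proof. Smoothing the base classifier $\mathbf 1_E$ gives opposite labels at $x$ and $x'$. Hence a label probability of $1-4\delta$ cannot certify a radius as large as $\|x-x'\|_A$.

## 3 Limits of efficient certification

A general certifier may inspect the classifier, replace it, or exploit knowledge of $P$. We now show that these freedoms do not improve the worst case.

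### 3.1 Robust tasks with no certificate

We begin on the Boolean cube. Let $V:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ have circuit size $\mathrm{poly}(n)$, and call $w$ a *witness* for the instance $\varphi$ if $V(\varphi,w)=1$. An *$(S,\epsilon)$-hard pair* consists of a law $\mu_{\rm yes}$ on instances together with witnesses, and a law $\mu_{\rm no}$ on instances that have no witness, such that the instances under the two laws are $(S,\epsilon)$-indistinguishable.

**Lemma 2.** Let $\theta=c_0/n^2$ for a small numerical constant $c_0>0$. Given $k\ge1$ and an $(S+\mathrm{poly}(k,n),\epsilon/n)$-hard pair, there are a circuit $F$ of size $\mathrm{poly}(k,n)$ and random strings $z_0,z_1,\tilde z_0,\tilde z_1\in\{0,1\}^k$ such that, for $y\in\{0,1\}$:

(a) $F(z)=y$ for every $z$ within Hamming distance $\theta k$ of $z_y$;

(b) $\tilde z_0$ and $\tilde z_1$ differ in at most $n^2$ positions;

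(c) $z_y$ and $\tilde z_y$ are $(S,\epsilon)$-indistinguishable.

The construction, given in Section A.4, records a secret in the *positions* of a few missing witnesses. In $z_0$ these witnesses do not exist, so no attacker can fill them in. In $\tilde z_0$ they exist, and filling them in hides the secret.

Let $H(n)$ be the size of the smallest circuit deciding satisfiability of $n$-bit formulas. Combining Lemmas 1 and 2 gives our main result.

**Theorem 4.** Let Assumption 1 hold. There are a numerical constant $c_1$ and a constant $\kappa'$, depending only on $\kappa$, with the following property. Suppose $n\le d\le S$, $0<\epsilon<1$ and $(S/\epsilon)^{\kappa'}\le H(n)$, and set
$$\rho=\frac{c_1n^4\log^2d}{\beta(A,B)} .$$
Then there are a classifier $f$ of size $\mathrm{poly}(d)$ and random vectors $X_0,X_1,\tilde X_0,\tilde X_1$ such that, for $y\in\{0,1\}$:

(i) $f\equiv y$ on $X_y+B$;

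(ii) $\|\tilde X_0-\tilde X_1\|_A\le2\rho$;

(iii) $X_y$ and $\tilde X_y$ are $(S,\epsilon)$-indistinguishable.

Let $P$ be the law of $(X_Y,Y)$ for a uniform label $Y$. Then $f$ has robust accuracy $1$ against $B$, while every certifier of size $S$ that is $\alpha$-sound at radius $\rho$ has certified accuracy at most $(1+\alpha)/2+\epsilon$.

We give the proof in Section A.5. For comparison, a constant classifier has certified accuracy $1/2$ at every radius.

**Corollary 1.** Let $(A_d,B_d)_{d\ge2}$ satisfy Assumption 1 with a common $\kappa$.

(a) Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and fix $0<\eta\le1$. There are tasks $P_d$ with polynomial-size classifiers of robust accuracy $1$ against $B_d$, such that the following holds for every polynomial $p$ and infinitely many $d$. Every certifier of size $p(d)$ that is $\alpha$-sound at radius $d^\eta/\beta(A_d,B_d)$ has certified accuracy at most $(1+\alpha)/2+1/p(d)$.

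(b) Suppose $H(n)\ge2^{n^\delta}$ for some $\delta>0$ and all large $n$. Then the same holds for all large $d$, at radius $(\log d)^{O(1/\delta)}/\beta(A_d,B_d)$.

Section A.6 gives the choice of parameters. The assumption in (a) is necessary. Searching a fine grid in $x+\frac34B$ for a change of label is an NP query, so if $\mathrm{NP}\subseteq\mathrm{P/poly}$ we can always certify $\frac12B$. On the other hand, $\beta(B,B)\gtrsim\sqrt d$ for every $B$ [1].

### 3.2 Distributional certificates

The same constant governs certificates for a whole population. Let $W$ be the optimal transport cost when moving $x$ to $x'$ costs $\|x-x'\|_A^2$ and labels cannot change.

Take $g$, $h$ and $\rho$ from Theorem 2. The Lagrangian certificate of Sinha et al. [24], which needs only weak duality, gives for every $\gamma\ge0$
$$\sup_{Q:\,W(Q,P)\le t}Q(g(X)\ne Y)\le\gamma t+\mathbb E_P\sup_{x}\big\{\mathbf 1\{g(x)\ne Y\}-\gamma\|x-X\|_A^2\big\}.$$
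For $\gamma=\rho^{-2}$, the inner supremum is at most $\mathbf 1\{h(X)\ne Y\}$. The worst-case error is thus at most $t/\rho^2+P(h(X)\ne Y)$, which we can estimate from samples.

Conversely, take $P$ and $\rho$ from Theorem 4, and let $\tilde P$ be the law of $(\tilde X_Y,Y)$. Moving $\tilde X_0$ and $\tilde X_1$ to their midpoint costs at most $\rho^2$ and makes the input independent of the label. Around $\tilde P$, every classifier therefore has worst-case error at least $1/2$ at $t=\rho^2$.

Now consider a procedure of size $S$ that reads $N$ samples and may assert that some classifier does better. If it makes a false assertion with probability at most $\alpha$ under every distribution, then it makes the assertion under $P$ with probability at most $\alpha+N\epsilon$. This follows from (iii) by exchanging the samples one at a time.

### 3.3 Lipschitz certificates

Many defenses, including that of Theorem 2, construct a $1$-Lipschitz score $\zeta$ and certify a radius of about $|\zeta(x)|$. By Theorem 4 this approach is nearly optimal in the worst case. On an individual task it can be far from optimal.

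**Theorem 5.** Suppose one-way functions secure against polynomial-size circuits exist. Let $A_d=B_d$ satisfy Assumption 1 with a common $\kappa$, fix $0<\eta\le1$, and set $\rho=d^\eta/\beta(B_d,B_d)$. For all large $d$ there is a task, samplable by a polynomial-size circuit, with both of the following properties.

(i) A classifier and a deterministic, $0$-sound certifier of polynomial size achieve certified accuracy $1$ at radius $1/2$.

(ii) Let the scores $\zeta_d$ be $1$-Lipschitz for $\|\cdot\|_{B_d}$, and computable within $\rho$ on $b$-bit vectors by circuits of size polynomial in $d$ and $b$. Then
$$\mathbb P\big((2Y-1)\zeta_d(X)>5\rho\big)\le\tfrac12+d^{-\omega(1)}.$$

The proof is in Section A.7.

## 4 Bounds for concrete threat models

To apply these results we need only estimate $\beta$. For any $u_1,\dots,u_d\in A$,
$$\Big(\frac{|\det(u_1,\dots,u_d)|}{\operatorname{vol}B}\Big)^{1/d}\lesssim\ \beta\ \lesssim\ \max_{u\in A}\|u\|_2\,\big(\mathbb E\|G\|_B^2\big)^{1/2}.\tag{4}$$
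The left side is the volume lower bound [1, 18]. The right side is Proposition 1 with $M$ a multiple of the identity. Also $\beta(A,A)\le d$ for every $A$, by the vertex argument at the start of Section A.1.

**Example 1** (Smooth perturbations). Let $A$ be an ellipsoid with semi-axes $a_1,\dots,a_d$, such as a Sobolev ball in the Fourier basis, and let $B$ be the Euclidean ball. Every signed sum of the semi-axes has length $\|a\|_2$, and $M=\operatorname{diag}(a)$ gives $\lambda\le\|a\|_2$. Thus $\beta\asymp\|a\|_2$. For $a_i=1/i$ the certified radius is independent of $d$, whereas isotropic noise would guarantee only order $d^{-1/2}$. ◇

**Example 2** (Low-rank perturbations). Let $A=B$ be the nuclear-norm ball of $m\times m$ matrices, so $d=m^2$. It contains the matrix units, lies in the Frobenius ball, and has $(\operatorname{vol}B)^{1/d}\asymp m^{-3/2}$ [22]. Since $\|G\|_B\le\sqrt m\|G\|_F$, both sides of (4) have order $m^{3/2}$. Hence $\beta\asymp d^{3/4}$. ◇

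**Example 3** (Earthmover perturbations). Let $A=B$ be the earthmover unit ball on zero-sum perturbations of an $m\times m$ image [25], with adjacent pixels at distance one and $d=m^2-1$. Take unit transfers across $\lfloor m^2/2\rfloor$ disjoint pairs of adjacent pixels. Every signed sum moves that much mass a distance of at least one. Hence $d/2\le\beta\le d$. ◇

**Example 4** (Transfer between norms). Let $A$ be the $\ell_p$ ball and $B$ the $\ell_q$ ball. In (4), use the standard basis when $p\le2$. When $p>2$, use the orthonormal discrete cosine basis scaled by $d^{1/2-1/p}/\sqrt2$. As $(\operatorname{vol}B)^{1/d}\asymp d^{-1/q}$, we get
$$\beta= d^{\,1/q+\max\{0,\,1/2-1/p\}}$$
up to a factor $O(\sqrt{\log d})$. In particular, $\ell_\infty$ robustness yields $\ell_2$ certificates at nearly the same radius. ◇

## 5 Discussion and future work

For any pair of efficiently computable, polynomially conditioned norms, one quantity determines how much robustness can be certified in the worst case, and Gaussian noise nearly attains it. A method that does polynomially better must use structure in the task beyond the existence of an efficient robust classifier.

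Several questions remain. Our bounds differ by powers of $\log d$ that we have not optimized. Our circuits are non-uniform, which strengthens Theorem 4 but means that Theorem 2 treats the covariance as given. The hard tasks are artificial, and it would be useful to know which properties of natural data exclude them. Finally, we do not know what replaces $\beta$ when the perturbation set is asymmetric or varies with the input.

## References

[1] W. Banaszczyk. Balancing vectors and convex bodies. *Studia Math.*, 1993.

[2] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 1998.

[3] A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

[4] S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

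[5] M. Cheraghchi, V. Nakos. Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. *FOCS*, 2020.

[6] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[7] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

[8] A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

[9] I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[10] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

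[13] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

[14] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 1972.

[15] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[16] A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

[17] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

[18] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

[19] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.

[20] M. Naor. Bit commitment using pseudorandomness. *J. Cryptology*, 1991.

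[21] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[22] J. Saint Raymond. Le volume des idéaux d'opérateurs classiques. *Studia Math.*, 1984.

[23] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.

[24] A. Sinha, H. Namkoong, R. Volpi, J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571.

[25] E. Wong, F. Schmidt, J. Z. Kolter. Wasserstein adversarial examples via projected Sinkhorn iterations. *ICML*, 2019.

[26] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A Proofs

### A.1 Proof of Lemma 1

Put $\ell=\log(4d)$ and $R_0=2R=\beta/(17\ell^2)$. Suppose that no matrix with at most $d$ columns, all in $A$, satisfies (3) with $R_0$ in place of $R$. We will balance an arbitrary sequence $v_1,\dots,v_N\in A$ better than $\beta$ allows.

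Let $\xi$ be a vertex of the polytope $\{\xi\in[-1,1]^N:\sum_i\xi_iv_i=0\}$. At most $d$ of its coordinates lie in $(-1,1)$, and only these will change. Define
$$t_i=1-|\xi_i|,\qquad I=\{i:t_i>1/(2d)\},\qquad k=|I|,\qquad\Phi=\sum_{i\in I}\log(4dt_i).$$
While $I$ is nonempty, $\log2\le\Phi\le k\ell$.

The vectors $t_iv_i$, $i\in I$, lie in $A$. By hypothesis there is $a\in[-1,1]^I$ with
$$\Big\|\sum_{i\in I}a_it_iv_i\Big\|_B<\frac{R_0}k\|a\|_2^2 .$$
Necessarily $a\ne0$. Scaling $a$ up preserves the inequality, so we may assume $\|a\|_\infty=1$.

Consider the two updates $\xi_i'=\xi_i\pm a_it_i/2$ for $i\in I$, with one sign common to all coordinates. Let $\sigma_i$ be the sign of $\xi_i$, taken to be $1$ at zero. Then $t_i'=1-|\xi_i'|$ satisfies
$$\frac1{4d}<\frac{t_i}2\le t_i'\le t_i\Big(1\mp\frac{\sigma_ia_i}2\Big).$$
By the lower bound, $\xi'$ stays in the cube, and removing indices from $I$ can only decrease the new potential $\Phi'$. By the upper bound, the average of $\Phi'-\Phi$ over the two signs is at most $\frac12\sum_i\log(1-a_i^2/4)\le-\|a\|_2^2/8$.

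Choose a sign with $\Phi'\le\Phi-\|a\|_2^2/8$, and repeat. Each step lowers $\Phi$ by at least $1/8$, so $I$ eventually becomes empty. One step changes $\sum_i\xi_iv_i$ by a vector of $B$-norm at most
$$\frac{R_0\|a\|_2^2}{2k}\le\frac{4R_0(\Phi-\Phi')}{k}\le4R_0\ell\,\frac{\Phi-\Phi'}{\Phi}.$$
The last ratio equals $1$ at the final step. At earlier steps it is at most $\log(\Phi/\Phi')$, and $\Phi'\ge\log 2$. The ratios therefore sum to at most $1+\log(d\ell/\log2)\le2\ell$, so the total change is at most $8R_0\ell^2$.

Finally, round each $\xi_i$ to the nearest sign. At most $d$ coordinates move, each by at most $1/(2d)$, and $\|v_i\|_B\le\beta$ by (1) with $N=1$. The resulting signed sum has norm at most
$$8R_0\ell^2+\frac\beta2=\Big(\frac8{17}+\frac12\Big)\beta .$$
Since the sequence was arbitrary and $0<\beta<\infty$, this contradicts (1). Hence (3) holds for some $U$ with $R_0$ in place of $R$.

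Under Assumption 1, shrink the columns by a factor $1-1/\mathrm{poly}(d)$ and round them to $O(\log d)$ bits, so that they remain in $A$ and move by at most $R/d^2$ in $B$-norm. If $\|a\|_\infty=1$, then $Ua$ changes by at most $kR/d^2\le R\|a\|_2^2/k$, which gives (3). Scaling $a$ down preserves (3), so it holds on the whole cube. ∎

### A.2 Proof of Theorem 2

Choose $M$ feasible in the definition of $\lambda$, with objective at most $2\lambda$. Put $Z=MG/(20\lambda)$ and $p(x)=\mathbb E f(x+Z)$. Markov's inequality gives $\mathbb P(Z\notin B)\le0.01$. The total variation distance between $\mathsf N(0,I)$ and $\mathsf N(v,I)$ is at most $\|v\|_2/\sqrt{2\pi}$, so
$$|p(x+u)-p(x)|\le8\lambda\|u\|_A.\tag{5}$$

We next construct $\hat p$ of size $\mathrm{poly}(S,d)$ with $|\hat p-p|\le0.1$ everywhere. Suppose $f$ reads $b$-bit vectors, and take $b'=b+O(\log d)$ sufficiently large.

Clipping $x$ at $\pm2^{b'}$ affects $f(x+Z)$ only if $\|Z\|_\infty>2^{b'}-2^b\ge d^\kappa$, which implies $Z\notin B$. By (5), rounding to multiples of $2^{-b'}$ changes $p$ by at most $0.01$. Thus $|p(x)-p(\lfloor x\rfloor_{b'})|\le0.02$.

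There are $2^{O(db')}$ $b'$-bit vectors. By Hoeffding's inequality and a union bound, there are fixed $Z_1,\dots,Z_m$, with $m=O(db')$, such that
$$\hat p(x):=\frac1m\sum_{j=1}^mf(\lfloor x\rfloor_{b'}+Z_j)$$
is within $0.05$ of $p(\lfloor x\rfloor_{b'})$ for all $x$. Replacing $Z_j$ by $\lfloor Z_j\rfloor_{b'+1}$ does not change the bits that $f$ reads. So $\hat p$ has the required size and accuracy.

Set $g=\mathbf 1\{\hat p\ge1/2\}$. Let $h=1$ where $\hat p\ge0.85$, let $h=0$ where $\hat p\le0.15$, and let $h=\perp$ elsewhere. If $f\equiv1$ on $x+B$, then $p(x)\ge0.99$, so $h(x)=1$. If $h(x)=1$ and $\|u\|_A\le1/(80\lambda)$, then (5) gives $\hat p(x+u)\ge0.85-0.3>1/2$. The label $0$ is symmetric. ∎

### A.3 Proof of Theorem 3

Take $U$ from Lemma 1 and set $x(z)=8Uz/R$ for $z\in\{0,1\}^k$. Let $\hat z(v)$ minimize $\|v-x(z)\|_B$ over $z$, with ties broken lexicographically. If $v\in x(z)+B$, then $\|U(z-\hat z(v))\|_B\le R/4$. By (3), $\hat z(v)$ then differs from $z$ in at most $k/4$ positions.

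Let $m=\lceil8\log(1/\delta)\rceil$. Draw $z\in\{0,1\}^k$ and $i_1,\dots,i_m\in[k]$ independently and uniformly. Obtain $z'$ from $z$ by flipping the coordinates in the set $\{i_1,\dots,i_m\}$. Then $z'$ is also independent of the indices, and $\|x(z)-x(z')\|_A\le8m/R$. Define
$$E=\{v:\hat z(v)_{i_j}=z_{i_j}\text{ for more than }m/2\text{ values of }j\}.$$

A draw $v\sim\nu_{x(z)}$ falls outside $E$ only if $\hat z(v)$ disagrees with $z$ on at least half of the sampled indices. These indices are independent of $(z,v)$, so Hoeffding's inequality bounds the probability by $\delta+e^{-m/8}\le2\delta$. Likewise, $v\sim\nu_{x(z')}$ falls in $E$ only if $\hat z(v)$ disagrees with $z'$ on more than half of them, which has probability at most $2\delta$.

Some outcome of $z$ and the indices therefore satisfies $\nu_{x(z)}(E^c)+\nu_{x(z')}(E)\le4\delta$. ∎

### A.4 Proof of Lemma 2

**Layout.** For a power of two $q\ge8$, call the elements of $[n]\times[q]$ *cells*. Our strings consist of three parts:

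1. an error-correcting encoding of an instance $\varphi$ and of one instance $\psi_c$ for each cell $c$;
2. an unencoded block $w_c\in\{0,1\}^n$ for each cell;
3. a padding of at least $n^2$ zeros.

We use an asymptotically good binary code with polynomial-time encoding and decoding [14], long enough to correct $q$ errors. The three parts fit in $c_2n^2q$ bits for a numerical constant $c_2$. Set $c_0=1/(16c_2)$.

If $k<8c_2n^2$, then $\theta k<1$, and the lemma holds with $z_y=\tilde z_y=(y,0,\dots,0)$ and $F$ returning the first bit. Otherwise, let $q$ be the largest power of two with $c_2n^2q\le k$, and pad to length $k$. Then $q\ge8$ and $\theta k\le q/8$.

**Paths.** Given maps $\tau_j:\{0,1\}^j\to[q]$, associate with $s\in\{0,1\}^n$ the path
$$T(s)=\{(j,\tau_j(s_{\le j})):j\in[n]\}.$$
We recover paths one prefix at a time, as in fast group testing [5]. For sets $E_1,\dots,E_n\subseteq[q]$, define
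$$\mathcal L_j=\{s\in\{0,1\}^j:\tau_i(s_{\le i})\in E_i\text{ for all }i\le j\}.$$
We claim there are maps $\tau_j$ of circuit size $\mathrm{poly}(n,q)$ such that $|\mathcal L_j|\le L:=8nq$ for every $j$, whenever all $|E_i|\le q/4$.

Choose the $\tau_j$ independently from $2L$-wise independent families. For example, take $\log_2q$ bits of the value of a random polynomial of degree below $2L$ over the field of size $\max\{2^n,q\}$. Fix the sets $E_i$, and condition on $\tau_1,\dots,\tau_{j-1}$ with $|\mathcal L_{j-1}|\le L$. There are at most $2L$ candidates for $\mathcal L_j$, and they survive independently, each with probability at most $1/4$. By Hoeffding's inequality, more than $L$ survive with probability at most $e^{-L/4}$.

A union bound over the sets and the first failing $j$ gives failure probability at most $2^{nq}\,n\,e^{-2nq}<1$. This proves the claim, and we fix such maps.

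**The circuit.** The circuit $F$ decodes the instances and computes
$$E_j=\{i\in[q]:V(\psi_{(j,i)},w_{(j,i)})=0\}.$$
If some $|E_j|>q/4$, it outputs $1$. Otherwise it computes $\mathcal L_1,\dots,\mathcal L_n$ in order. It outputs $0$ if $\mathcal L_n$ contains a witness for $\varphi$, and $1$ if not. By the claim, $F$ has size $\mathrm{poly}(k,n)$.

**The four strings.** Draw $(\varphi,s)$ and all pairs $(\psi_c,w_c)$ independently from $\mu_{\rm yes}$.

- $\tilde z_1$ is the string formed from $\varphi$, $(\psi_c)$ and $(w_c)$.
- $\tilde z_0$ is $\tilde z_1$ with $w_c$ set to $0^n$ for $c\in T(s)$.
- $z_1$ is formed like $\tilde z_1$, but with $\varphi$ replaced by a fresh draw from $\mu_{\rm no}$.
- $z_0$ is formed like $\tilde z_0$, but with each $\psi_c$, $c\in T(s)$, replaced by a fresh draw from $\mu_{\rm no}$.

Part (b) holds because $T(s)$ has $n$ cells.

For (a), suppose at most $q/8$ bits are changed. The instances are decoded correctly. In $z_1$ the instance $\varphi$ has no witness, so $F$ outputs $1$.

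In $z_0$ the instances on $T(s)$ have no witnesses, so $\tau_j(s_{\le j})\in E_j$ whatever the blocks contain. Any other cell contributes to $E_j$ only if its block was changed. Hence $|E_j|\le1+q/8\le q/4$ and $s\in\mathcal L_n$. Since $s$ is a witness for $\varphi$, the output is $0$.

For (c), the laws of $z_1$ and $\tilde z_1$ differ only in the law of $\varphi$, which is independent of the other instances and blocks. For $z_0$ and $\tilde z_0$, condition on $(\varphi,s)$ and on the pairs off the path. The blocks on the path are zero in both strings, so the laws differ only in $n$ independent instances.

Exchange these instances one at a time. A test of size $S$ with advantage above $\epsilon$ has advantage above $\epsilon/n$ at some exchange, for some fixed value of all the other variables. Hardwire those values and prepend the encoder. The result has size $S+\mathrm{poly}(k,n)$ and distinguishes the hard pair, a contradiction. ∎

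### A.5 Proof of Theorem 4

**A hard pair.** Let $V$ check satisfying assignments. We claim that an $(S',\epsilon')$-hard pair exists whenever $H(n)$ exceeds a sufficiently large constant times $nS'/\epsilon'^2$. This is the minimax argument used for hard-core distributions [13].

One player picks a satisfiable $\varphi$ and an unsatisfiable $\varphi'$. The other picks a circuit $D$ of size $S'$, or the negation of one, and receives $D(\varphi)-D(\varphi')$. If the value of this game is at most $\epsilon'$, take the marginals of the first player's optimal strategy and attach a witness to each satisfiable formula. This is a hard pair.

Otherwise, some distribution over circuits has $\mathbb ED(\varphi)-\mathbb ED(\varphi')>\epsilon'$ for all such pairs. By Hoeffding's inequality, an average of $O(n/\epsilon'^2)$ of these circuits is within $\epsilon'/3$ of $\mathbb ED$ on all $2^n$ inputs. Thresholding it decides satisfiability with size $O(nS'/\epsilon'^2)$, a contradiction.

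For $\kappa'$ large enough, we may apply the claim with $S'=\mathrm{poly}(S)$ and $\epsilon'=\epsilon/n$.

**Embedding.** Take $k$, $U$ and $R$ from Lemma 1, and apply Lemma 2 with this $k$. Let $r$ be an integer power of two in $[\theta R/32,\theta R/16]$, and put
$$X_y=Uz_y/r,\qquad\tilde X_y=U\tilde z_y/r .$$
These are $O(\log d)$-bit vectors, computable from the strings by circuits of size $\mathrm{poly}(d)$. So (iii) follows from Lemma 2(c), applied to tests of size $\mathrm{poly}(S)$. Since the columns of $U$ lie in $A$,
$$\|\tilde X_0-\tilde X_1\|_A\le\frac{n^2}r\lesssim\frac{n^4\log^2d}\beta .$$
Choosing $c_1$ so that $n^2/r\le2\rho$ gives (ii).

**Decoding.** On input $v$, the classifier $f$ reads $v'=\lfloor v\rfloor_b$. It finds $\hat z\in[0,1]^k$ minimizing the convex function $\|v'-U\hat z/r\|_B$ to within $1/4$, rounds $\hat z$ to $\{0,1\}^k$, and applies $F$. With $b=O(\log d)$, the ellipsoid method with approximate function values [11, Ch. 4] shows that $f$ has size $\mathrm{poly}(d)$.

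Suppose $v\in Uz/r+B$ with $z\in\{0,1\}^k$. All such $v$ have norm at most $\mathrm{poly}(d)$, so $b$ can be chosen to make $\|v-v'\|_B\le1/4$. Then
$$\|v'-Uz/r\|_B\le\tfrac54,\qquad\|v'-U\hat z/r\|_B\le\tfrac32,$$
and so $\|U(\hat z-z)\|_B\le3r$. By (3), $\|\hat z-z\|_2^2\le3rk/R$.

Each wrongly rounded coordinate contributes at least $1/4$ to this sum. There are thus at most $12rk/R\le\theta k$ of them, and Lemma 2(a) gives (i).

**Certified accuracy.** Let $h$ satisfy (2) for a classifier $g$. By (ii), the midpoint of $\tilde X_0$ and $\tilde X_1$ lies in both $\tilde X_0+\rho A$ and $\tilde X_1+\rho A$. If $g$ labels it $y$, then $h(\tilde X_{1-y})=1-y$ has conditional probability at most $\alpha$. Therefore
$$\mathbb P(h(\tilde X_0)=0)+\mathbb P(h(\tilde X_1)=1)\le1+\alpha .$$
By (iii), replacing $\tilde X_y$ with $X_y$ changes each term by at most $\epsilon$. Dividing by two completes the proof. ∎

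### A.6 Proof of Corollary 1

Apply Theorem 4 with $S=1/\epsilon=H(n)^{1/(2\kappa')}$ whenever $n\le d\le S$. In the remaining dimensions, use any task with a constant label.

For (a), take $n=\lfloor d^{\eta/5}\rfloor$, so that $c_1n^4\log^2d\le d^\eta$ for large $d$. This $n$ takes every positive integer value, and $H$ is not polynomially bounded. Hence $S$ exceeds any given polynomial in $d$ infinitely often.

For (b), take $n=\lceil(\log d)^{2/\delta}\rceil$. Then $H(n)\ge2^{\log^2d}$ for large $d$, so $S=d^{\omega(1)}$.

In both cases, soundness at the stated radius implies soundness at the smaller radius of Theorem 4. ∎

### A.7 Proof of Theorem 5

Let $n=3\lfloor d^{\eta/5}/3\rfloor$. By [12], there is a pseudorandom generator $\Gamma:\{0,1\}^{n/3}\to\{0,1\}^n$. Following Naor [20], fix a string $a$ that is not of the form $\Gamma(s)\oplus\Gamma(s')$. One exists because there are at most $2^{2n/3}$ such strings.

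For a uniform seed $s$, let $\mu_{\rm yes}$ output $\Gamma(s)$ with witness $s$, padded to $n$ bits, and let $\mu_{\rm no}$ output $\Gamma(s)\oplus a$. Both instances are pseudorandom, so this is a hard pair against polynomial-size circuits, with advantage $d^{-\omega(1)}$. In addition, the seed of an instance from $\mu_{\rm no}$ proves that it has no witness.

Run the construction of Section A.5 with this pair. Since $A=B$, applying (3) to a coordinate vector gives $k\ge R\gtrsim\sqrt d/\log^2d$. For large $d$ we are therefore in the main case of Lemma 2, and $n^2/r\le2\rho$.

Form $z_y^+$ by writing seeds into the padding of $z_y$. For $y=1$, write the seed of $\varphi$. For $y=0$, write $s$ and the seeds of the instances on $T(s)$. This uses at most $n^2$ bits, so $X_y^+=Uz_y^+/r$ satisfies $\|X_y^+-X_y\|_B\le2\rho$. The task is $(X_Y^+,Y)$ for a uniform $Y$, and a polynomial-size circuit samples it.

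For (i), the certifier decodes a string $z$ from $x$, as $f$ does. It checks that $\lfloor x\rfloor_b=Uz/r$, where $b=O(\log d)$ is large enough that this implies $\|x-Uz/r\|_B\le1/2$. It also checks that the first part of $z$ is a codeword. If both checks pass, it outputs:

- $1$, if the padding proves that $\varphi$ has no witness;
- $0$, if the padding gives a witness $s$ for $\varphi$ and proves that no instance on $T(s)$ has a witness, and every cell off $T(s)$ holds a valid witness.

In all other cases it outputs $\perp$.

These are the only facts used in the proof of Lemma 2(a), and $F$ ignores the padding. So an output of $y$ implies that $f\equiv y$ on $Uz/r+B\supseteq x+\frac12B$.

For clean inputs to be accepted, decoding must be exact on them. Let the certifier solve the convex program to accuracy $R/(8rk)$, which is at least $1/\mathrm{poly}(d)$. At $x=X_y^+$, inequality (3) then gives $\|\hat z-z_y^+\|_2^2\le1/8$. Rounding recovers $z_y^+$, and the certifier outputs $y$.

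For (ii), let $\hat\zeta$ be the circuit approximating $\zeta=\zeta_d$. Using the Lipschitz property, then indistinguishability, then the accuracy of $\hat\zeta$,
$$\mathbb P(\zeta(X_1^+)>5\rho)\le\mathbb P(\hat\zeta(X_1)>2\rho)\le\mathbb P(\zeta(\tilde X_1)>\rho)+d^{-\omega(1)}.$$
In the same way,
$$\mathbb P(\zeta(X_0^+)<-5\rho)\le\mathbb P(\zeta(\tilde X_0)<-\rho)+d^{-\omega(1)}.$$
The two events on the right are disjoint because $\|\tilde X_0-\tilde X_1\|_B\le2\rho$. Averaging the two bounds gives (ii). ∎
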